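# A Short Proof of Near-Optimal Target Learning From Binary Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the algorithm of Chakraborty, Das and Magdon-Ismail for locating a target $V$ from noisy comparisons with adaptively chosen thresholds. Their main theorem says that the expected estimate comes within $\varepsilon$ of $V$ after $O(1/(\rho_0^2\varepsilon^k))$ steps, where $\rho_0^2$ is the prior variance and $1\le k<\pi\sqrt2$. We give a short, complete proof, with $k=2$, explicit constants, and the stronger conclusion of convergence in mean square. The proof squares the addition formula for $\sinh$ and sums a telescoping inequality. Taking the fourth power of the same formula gives $k=1$, the exponent seen in the original simulations.

## 1 INTRODUCTION

A seller who posts a price, or a clinician who chooses a dose, often learns only on which side of that choice a noisy quantity fell. Such answers lose their reliability just as the learner gets close: at the target itself, they are fair coin flips. Chakraborty et al. [2011] study this problem under Gaussian noise. Their learner keeps a Gaussian belief, queries at its mean, and updates by matching moments.

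The resulting recursion is a stochastic approximation scheme [Robbins and Monro, 1951]. It specializes the updates of Das and Magdon-Ismail [2008], and it also arises as the median case of the procedure of Joseph [2004] and as the static scalar case of the sign-of-innovations Kalman filter [Ribeiro et al., 2006]. Kipnis and Duchi [2017] prove that a different, averaged scheme is asymptotically efficient in the same model.

The obstacle to a convergence rate is that the drift toward the target is bounded, so it is proportional to the error only when the error is small. Chakraborty et al. sketch an argument that waits out an initial period, linearizes the drift, and approximates a difference equation by a differential equation. We know of no complete version of it. The closest rigorous analyses treat much more general schemes, using Lyapunov functions that are polynomial near the target and exponential far from it. Gadat and Panloup [2017] do so for steps $t^{-\beta}$ with $\beta<1$. Zhang et al. [2025] also allow steps of order $1/t$; they define their function piecewise and bound the remainder in its Taylor expansion. We borrow the idea of a potential with this shape. Exponential drift arguments [Hajek, 1982] and hyperbolic cosine potentials [Spencer, 1977] are older still.

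**Contributions** We observe that, for this algorithm, the potential $\sinh^2(\sqrt{2/\pi}\cdot\text{error})$ turns the one-step estimate into a perfect square. The estimate holds at every position and from the first step. The proof therefore needs no initial period, no split into near and far regions, no Taylor remainder and no differential equation. It uses two calculus lemmas, both proved here, and no outside result.

The main theorem is Theorem 1, and Section 4.1 contains its entire proof. Two supplements follow. Theorem 2 lowers the exponent to $k=1$, and Theorem 3 recovers the high-probability guarantee of Chakraborty et al., with a correction that is needed for large $\varepsilon$.

## 2 THE LEARNING PROBLEM

At time $t=0,1,2,\ldots$, the learner picks a threshold $\theta_t$ and sees
$$x_t=\operatorname{sign}(V+z_t-\theta_t)\in\{-1,+1\},$$
where the $z_t$ are independent standard normal variables. Her prior on $V$ is normal with mean $\mu_0=0$ and variance $\rho_0^2$. Other noise levels and prior means reduce to these by scaling and translation.

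**Expectations.** We write $\mathbb E_V$ for expectation over the noise with the target fixed, and $\mathbb E_t$ when we also condition on $x_0,\ldots,x_{t-1}$. With $\Phi$ the standard normal distribution function,
$$\mathbb E_t[x_t]=h(V-\theta_t),\qquad h(y)=2\Phi(y)-1.$$
The function $h$ is odd, and $h'(y)=ae^{-y^2/2}$, where throughout
$$a=\sqrt{2/\pi}.$$

**The Unthresholded Benchmark.** A learner who saw $V+z_t$ itself could run the Kalman filter. If its posterior mean and variance are $\hat\mu_t$ and $\hat\rho_t^2$, then the normalized error $(V-\hat\mu_t)/\hat\rho_t^2$ changes by exactly $-z_t$ at step $t$. Hence
$$\mathbb E_V[(V-\hat\mu_t)^2]=\hat\rho_t^4\left(\frac{V^2}{\rho_0^4}+t\right),\qquad V-\mathbb E_V[\hat\mu_t]=\frac{V}{1+\rho_0^2t}.\tag{1}$$
We use (1) only for comparison. Our proof imitates it, with a hyperbolic sine of the error in place of the error.

## 3 THE ALGORITHM

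The learner's belief has mean $\mu_t$ and variance $r_t=\rho_t^2$. She sets $\theta_t=\mu_t$ and updates by
$$\mu_{t+1}=\mu_t+\eta_tx_t,\qquad \eta_t=\frac{ar_t}{\sqrt{1+r_t}},\tag{2}$$
$$r_{t+1}=r_t-\eta_t^2=r_t\,\frac{1+(1-a^2)r_t}{1+r_t}.\tag{3}$$
These are Equations (2) and (3) of Chakraborty et al. [2011]. Their algorithm also has a heuristic phase for very diffuse beliefs. Their analysis excludes that phase and assumes $0<\rho_0\le1$, and we do the same. The sequences $r_t$ and $\eta_t$ are deterministic, and $0<\eta_t\le r_t\le r_0\le1$.

## 4 ANALYSIS

Theorem 2 of Chakraborty et al. [2011] asserts that $|V|-|\mathbb E[\mu_t]|<\varepsilon$ for $t>C/(\rho_0^2\varepsilon^k)$, with absolute constants $C$ and $k\in[1,\pi\sqrt2)$. Their discussion draws $V$ from the prior, while their proof sketch fixes $V$ and allows a waiting time that depends on it. We prove both versions.

**Theorem 1.** *For every $V\in\mathbb R$ and $t\ge0$,*
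$$\mathbb E_V[(V-\mu_t)^2]\le\frac\pi2\,\rho_t^4\left(\frac{\sinh^2(aV)}{\rho_0^4}+4t\right).\tag{4}$$
*Consequently, the following hold for every $\varepsilon>0$ and $t>C/(\rho_0^2\varepsilon^2)$.*

*(a) If $V$ is drawn from the prior and $C=64$, then the mean squared error is less than $\varepsilon^2$. In particular, $|V-\mathbb E_V[\mu_t]|$, and hence $|V|-|\mathbb E_V[\mu_t]|$, has prior mean less than $\varepsilon$.*

*(b) If $V$ is fixed and $C=57+5\sinh^2(aV)$, then the mean squared error is less than $\varepsilon^2$. In particular, $|V|-|\mathbb E_V[\mu_t]|<\varepsilon$. The absolute constant $C=64$ also suffices here as soon as $\varepsilon|\sinh(aV)|\le5$.*

The bound (4) has the same form as the benchmark (1). Some dependence on $V$ in (b) is unavoidable. Indeed, $|\mu_t|\le\rho_0^2t$, so any proposed constant $C$ fails for $\varepsilon=1$, $V=C+2$ and $t=\lfloor C/\rho_0^2\rfloor+1$.

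Our second result reaches the bottom of the range of exponents, and so matches the order of the bias in (1).

**Theorem 2.** *There is an absolute constant $K$ such that, for all $V$ and $t$,*
$$|V-\mathbb E_V[\mu_t]|\le\frac{|V|+K\left(|\sinh(aV)|^3+\rho_0^3\right)}{1+\rho_0^2t/3}.$$
*Thus the conclusions of Theorem 1 about $\mathbb E_V[\mu_t]$ hold for $t>C/(\rho_0^2\varepsilon)$, where $C$ is absolute if $V$ is drawn from the prior, and depends only on $V$ if $V$ is fixed.*

The last result concerns the time needed to get near a fixed target.

**Theorem 3.** *Let $0<\delta<1$, $0<\varepsilon<V$, $\Delta=V-\varepsilon$ and $\bar\varepsilon=\min\{\varepsilon,1\}$. If $t>e^{14(\ln(1/\delta)+\Delta)/\bar\varepsilon}/\rho_0^2$, then $\Pr[\max_{i\le t}\mu_i>V-\varepsilon]\ge1-\delta$.*

For $\varepsilon\le1$, this is Theorem 3 of Chakraborty et al. with an explicit constant. Their statement has $\varepsilon$ in place of $\bar\varepsilon$, which cannot hold for all large $\varepsilon$. Taking $V=2\varepsilon\to\infty$, it would have the learner cover an unbounded distance while $\rho_0^2t$ stays bounded.

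### 4.1 The Main Theorem

The first lemma compares the normal distribution with the logistic distribution of the same slope at zero. Its proof uses the classical comparison of a square with a disc.

**Lemma 1.** *For $y\ge0$, $h(y)\ge\tanh(ay)$.*

**Proof.** A standard Gaussian vector in the plane lies in the square $[-y,y]^2$ with probability $h(y)^2$, and in the inscribed disc with probability $1-e^{-y^2/2}$. Hence $1-h(y)^2\le e^{-y^2/2}$, and $(\operatorname{artanh}h)'=h'/(1-h^2)\ge a$. Integrate from $0$. ∎

**Lemma 2.** *For all $t\ge0$:*

*(i) $1/r_t\ge1/r_0+t/3$;*

*(ii) $\sinh(a\eta_t)\le r_t\le2r_{t+1}$;*

*(iii) $e^{-a\eta_t}\le r_{t+1}/r_t$.*

**Proof.** Put $b=1-a^2$. By (3), $1/r_{t+1}-1/r_t=a^2/(1+br_t)\ge1/(\pi-1)>1/3$, which gives (i).

By convexity, $\sinh(a\eta_t)\le\sinh(a^2r_t)\le r_t\sinh(2/\pi)\le r_t$. Also $q:=r_t/r_{t+1}=(1+r_t)/(1+br_t)$ lies in $[1,2]$. This gives (ii).

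For (iii),
$$\ln q\le2\sinh\left(\tfrac12\ln q\right)=\frac{q-1}{\sqrt q}=\frac{a^2r_t}{\sqrt{(1+r_t)(1+br_t)}}\le a\eta_t.\qquad∎$$

**Proof of Theorem 1.** Let
$$Y_t=\sinh(a(V-\mu_t)),\qquad Z_t=\cosh(a(V-\mu_t)),$$
and abbreviate $s=\sinh(a\eta_t)$ and $c=\cosh(a\eta_t)$. The addition formula and Lemma 1 give, respectively,
$$Y_{t+1}=cY_t-sx_tZ_t\qquad\text{and}\qquad Y_tZ_t\,\mathbb E_t[x_t]\ge Y_t^2.\tag{5}$$
The inequality holds for either sign of $V-\mu_t$, because both of its sides are even in $V-\mu_t$. Square the identity, and use $x_t^2=1$ and $Z_t^2=1+Y_t^2$:
$$\mathbb E_t[Y_{t+1}^2]\le c^2Y_t^2-2csY_t^2+s^2(1+Y_t^2)=(c-s)^2Y_t^2+s^2.$$
By Lemma 2, $c-s=e^{-a\eta_t}\le r_{t+1}/r_t$ and $s\le2r_{t+1}$. So $\mathbb E_V[Y_t^2]/r_t^2$ grows by at most $4$ per step, and
$$\frac{\mathbb E_V[Y_t^2]}{r_t^2}\le\frac{Y_0^2}{r_0^2}+4t.\tag{6}$$
Since $a|V-\mu_t|\le|Y_t|$, this proves (4).

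It remains to read off the constants. As $r_t\le\min\{r_0,3/t\}$, the right side of (4) is at most $(57+5Y_0^2)/(r_0t)$, which gives the first constant in (b). The prior mean of $Y_0^2$ is $(e^{4r_0/\pi}-1)/2<1.3$, which gives (a). The right side of (4) is also at most $15Y_0^2/(r_0t)^2+57/t$. When $r_0t>64/\varepsilon^2$ and $\varepsilon|Y_0|\le5$, this is below $(375/64^2+57/64)\varepsilon^2<\varepsilon^2$, which gives the second constant in (b). The statements about $\mathbb E_V[\mu_t]$ follow by Jensen's inequality. ∎

### 4.2 The Exponent One

**Proof of Theorem 2.** We follow the standard practice of using a fourth moment to control the cost of linearizing the drift (see, e.g., Gadat and Panloup [2017]). All implied constants are absolute.

Raise the identity in (5) to the fourth power, and apply the inequality in (5) to the two terms that are odd in $x_t$:
$$\begin{aligned}\mathbb E_t[Y_{t+1}^4]&\le(c^4-4c^3s)Y_t^4+(6c^2s^2-4cs^3)Y_t^2Z_t^2+s^4Z_t^4\\&=(c-s)^4Y_t^4+(6c^2s^2-4cs^3+2s^4)Y_t^2+s^4.\end{aligned}$$
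The coefficient of $Y_t^2$ is at most $12s^2$, since $s\le c$ and $c^2=1+s^2\le2$. Put $m=Y_0^2/r_0^2$ and $w_t=\mathbb E_V[Y_t^4]/r_t^4$. Lemma 2(ii) gives $s^2/r_{t+1}^4\le16/r_t^2$ and $s^4/r_{t+1}^4\le16$. Together with Lemma 2(iii) and (6), this yields
$$w_{t+1}\le w_t+192(m+4t)+16.$$
Since $w_0=m^2$, summing gives $w_t\le(m+96t)^2$. By Jensen's inequality and $t\le3/r_t$,
$$\mathbb E_V|Y_t|^3\le r_t^3(m+96t)^{3/2}=O\left(m^{3/2}r_t^3+r_t^{3/2}\right).$$
For $p>1$, Lemma 2(i) and comparison with an integral give $\sum_{t\ge0}r_t^p\le r_0^p+3r_0^{p-1}/(p-1)$. Taking $p=3$ and $p=3/2$,
$$r_0\sum_{t\ge0}\mathbb E_V|Y_t|^3=O\left(|Y_0|^3+\rho_0^3\right).\tag{7}$$

Now let $B_t=V-\mathbb E_V[\mu_t]$ and $g(y)=ay-h(y)$. By (2),
$$B_{t+1}=(1-a\eta_t)B_t+\eta_t\,\mathbb E_V[g(V-\mu_t)].$$
From $0\le g'(y)\le ay^2/2$ we get $|g(y)|\le a|y|^3/6\le|\sinh(ay)|^3$. By Lemma 2, $0\le1-a\eta_t\le r_{t+1}/r_t$ and $\eta_t\le2r_{t+1}$. Therefore
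$$\frac{|B_{t+1}|}{r_{t+1}}\le\frac{|B_t|}{r_t}+2\,\mathbb E_V|Y_t|^3.$$
Summing and using (7), we obtain $|B_t|\le(r_t/r_0)\left(|V|+K(|Y_0|^3+\rho_0^3)\right)$, and Lemma 2(i) gives the stated bound. Its numerator is $O(e^{3a|V|})$, whose prior mean is $O(1)$ because $\rho_0\le1$. ∎

### 4.3 The Crossing Time

**Proof of Theorem 3.** Let $L=\ln(1/\delta)$, let $\tau$ be the first $i$ with $\mu_i>\Delta$, and let $p=\Pr[\tau>t]$. We must show that $p\le e^{-L}$. For $i<\tau$ we have $\mathbb E_i[x_i]\ge h(\varepsilon)$, and concavity gives $h(\varepsilon)\ge\bar\varepsilon h(1)\ge2\bar\varepsilon/3$. By Lemma 2 and $a<1$,
$$\sum_{i<t}\eta_i\ge\ln\frac{r_0}{r_t}\ge\ln\left(1+\frac{r_0t}3\right)\ge\frac13\ln(r_0t).$$
The hypothesis on $t$ thus implies $H:=h(\varepsilon)\sum_{i<t}\eta_i\ge3(L+\Delta)$.

Suppose first that $L\ge1$. Here we use the martingale form of the Hoeffding argument of Chakraborty et al. The inequality of Azuma [1967] states that a martingale with $M_0=0$ and $|M_{i+1}-M_i|\le d_i$ satisfies $\Pr[M_t\le-y]\le\exp(-y^2/(2\sum_{i<t}d_i^2))$ for $y>0$. Apply it to $M_j=\mu_j-\sum_{i<j}\eta_i\mathbb E_i[x_i]$ with $d_i=2\eta_i$, noting that $\sum_{i<t}\eta_i^2=r_0-r_t\le1$. On the event $\tau>t$ we have $M_t\le\Delta-H\le-3L$. Hence $p\le e^{-9L^2/8}\le e^{-L}$.

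Now suppose that $L<1$. Steps have length at most $1$, so
$$\sum_{i<t}\eta_ix_i\mathbf 1\{i<\tau\}=\mu_{\min\{\tau,t\}}\le\Delta+\mathbf 1\{\tau\le t\}.$$
Taking expectations gives $pH\le\Delta+1-p$. Since $e^L\le\min\{1+3L,3\}$,
$$p\le\frac{1+\Delta}{1+H}\le\frac{1+\Delta}{(1+3L)+3\Delta}\le e^{-L}.\qquad∎$$
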